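# Median Sieve: Two Stored Arms Suffice for Anytime Best Arm Identification under Insufficient Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

When arms outnumber pulls, the known anytime algorithms with near-optimal guarantees keep a large pool of arms available. Box Thirding (B3), due to Hwang and Park, replaces this pool by a small hierarchy of local comparisons. We determine how many arms actually have to be stored. Our algorithm, Median Sieve, is anytime and parameter-free, and it holds two arms and $O(\log^3T)$ numbers. For every population of sub-Gaussian arms and every $\epsilon$, it fails to return an $\epsilon$-good arm with probability at most $C\exp\{-cT/(H\log^2T)\}$. Here $H$ is an instance complexity no larger than that of Bracketing Sequential Halving. The factor $\log^2T$ cannot be improved, even with unlimited memory and a known budget. On instances with rare good arms it drops to $\log T\,(\log\log T)^2$, of which $\log T$ is necessary. One stored arm does not suffice.

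## 1 Introduction

In best arm identification (BAI), a learner spends $T$ pulls on arms with unknown means and then recommends one of them. In caption contests and hyperparameter search, the number of arms $N$ can far exceed $T$, and $T$ may be unknown. The learner must then aim for a nearly best arm and have a recommendation ready at all times.

Bracketing Sequential Halving (BSH) solves this problem up to unspecified logarithmic factors [20]. It runs Sequential Halving (SH) [12] on subsamples of many sizes. SH ranks a whole subsample before discarding any of it, so BSH keeps nearly $T$ arms available. This is costly when an arm is a partly trained model.

Hwang and Park [10] asked whether local decisions can replace these global rankings. Their algorithm B3 imitates the remedian [19], compares arms three at a time, and holds $O(\log^2T)$ of them. Their analysis leaves the question open. It gives an error exponent of order $\min\{N_{\epsilon/2},\epsilon^2\}\,T/N$, where $N_{\epsilon/2}$ counts the $\epsilon/2$-best arms. (Their main theorem displays a maximum, but its proof yields the minimum, as their appendix records.) This exponent is bounded when $T=O(N)$. Moreover, the true exponent of B3 is $O(T^{0.79})$ on a simple instance where a nearly linear exponent is possible (Proposition 4.12).

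We show that local decisions do suffice, and that no hierarchy of stored arms is needed. *Median Sieve* (MS) keeps one champion and examines one other arm at a time. It passes that arm through increasingly precise tests whose thresholds are medians of earlier scores. Its guarantee depends on the instance and does not deteriorate with $N$. To our knowledge, it is also the first parameter-free algorithm, with any amount of memory, proved to attain the order $T/\log^2T$ that Gong and Sellke [7] showed to be optimal.

Section 3 describes MS. Section 4 states the guarantee, splits its analysis into screening and verification as in [10], and gives lower bounds. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Setup and Notation

Arms are drawn independently from an unknown distribution $\nu$, the *reservoir*. An arm with mean $\mu$ produces independent rewards $X$ with $\mathbb Ee^{t(X-\mu)}\le e^{t^2/2}$ for all $t$. Different arms may have unrelated noise distributions.

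The learner has $s$ *slots*. In each round it may discard arms and fill empty slots with fresh draws from $\nu$. It then pulls one stored arm and recommends a stored arm $a_t$. It cannot ask for a discarded arm.

A finite instance $\mu_1\ge\dots\ge\mu_N$, with gaps $\Delta_i=\mu_1-\mu_i$, corresponds to the uniform reservoir. As in [5, 20], arms are then sampled with replacement. Remark 4.7 treats sampling without replacement.

Logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write
$$\Lambda(T)=\log T\,(\log\log T)^2,\qquad \varphi(x)=x/\log^2(e+x).$$
The function $\varphi$ is increasing.

### 2.2 Related Work

#### 2.2.1 Limits on the error exponent

Carpentier and Locatelli [3] showed that fixed-budget BAI can require a logarithmic loss. For infinite reservoirs, Gong and Sellke [7] found the optimal asymptotic exponent, which has order $\epsilon^2T/\log^2T$. Their algorithms take the budget and the tolerance as inputs. Carpentier and Valko [4] obtained simple regret rates for polynomial reservoirs.

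#### 2.2.2 Algorithms for the data-poor regime

Katz-Samuels and Jamieson [14] introduced bracketing, and Zhao et al. [20] combined it with SH. The OSE algorithm of Pilliat [18] has a similar instance complexity with overhead $\log^4(T/\delta)$ at confidence $1-\delta$. De Heide et al. [5] obtain the exponent $p\Delta^2T/\log T$ when a fraction $p$ of the arms is exactly optimal and the rest are worse by at least $\Delta$. All these methods store a number of arms that grows polynomially with $T$.

#### 2.2.3 Strategies under limited memory

Streaming algorithms with one stored arm besides the arriving one appear in [1, 11, 13]. They inspect all $N$ arms, and they either receive a tolerance or gap information or make several passes.

Two parts of MS have clear precedents. Stopping an arm at the median of earlier scores is used in hyperparameter search [6, 16], and learning successive thresholds as conditional quantiles is the idea of subset simulation [2]. Our verification step uses the falling thresholds of Grossman and Moshkovitz [9], as analyzed in [7], where the target value and the tolerance determine the thresholds. The new elements are the way thresholds are shared across confidence levels, the variance padding, and the order of verification (Section 3.2).

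## 3 The Median Sieve Algorithm

### 3.1 Sieve Operations and Main Algorithm

**Scores.** Let $n_0$ be the absolute constant of Lemma 4.8. To compute a *score of weight $w$*, put $n=n_0w$ and average $n$ fresh rewards to get $\bar X$. From $2n$ further rewards compute
$$V=\min\Big\{1,\ \frac1{2n}\sum_{j=1}^n(X_{2j-1}-X_{2j})^2\Big\}.$$
The score is $Y=\bar X+\sqrt{(2-V)/n}\;G$, where $G$ is an independent standard normal variable. We call $3n_0$ pulls a *unit*, so this score costs $w$ units.

**Sieves.** A *sieve* of depth $d$ is a list of thresholds $\theta_0,\dots,\theta_{d-1}$. An arm passes test $l$ if a fresh score of weight $2^l$ exceeds $\theta_l$. It takes the tests in order and stops at its first failure.

**Segments.** A *segment* of size $S$ processes $S$ fresh arms, one at a time, and discards each afterwards. Within a segment, each test of level $l$ is administered at most $4S2^{-l}$ times. Later arrivals fail that test without being pulled. Every test therefore costs at most $4S$ units.

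**LEARN.** To learn the level-$l$ threshold of a sieve with accuracy $\delta$ during a segment, give a score of weight $2^l$ to each arm that passes tests $0,\dots,l-1$, subject to the same cap. If $n$ scores are collected, set $\theta_l$ to one whose rank is within $\delta n/8+1$ of $n/2$. If none is collected, set $\theta_l=0$. The streaming summary of [8] finds such a score without storing them all.

MS runs in epochs $h=16,17,\dots$. In epoch $h$, put
$$D=3\lceil\log_2h\rceil,\qquad B=hD2^h,\qquad \lambda=\log(16h),\qquad \sigma_l=\sqrt{\lambda2^{-l}}.$$
The epoch builds a sieve of depth $h$, called the *trunk*, and sieves $F_1,\dots,F_h$. The sieve $F_d$ has depth $d$. It uses the trunk's thresholds at levels $l<d-D$. Its remaining thresholds are its own and form its *branch*.

**VERIFY($d$).** Let $z_d$ be the last threshold of $F_d$ minus $\sigma_{d-1}$, and put
$$k=2^{h-d},\qquad w=B/k,\qquad \eta=2/\sqrt w,\qquad J=\max\{0,\lceil\log_2(k/h)\rceil\}.$$
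Draw fresh arms and run them through $F_d$, without caps. For an arm that passes, compute scores $Z_j$ of weight $2^jw$ for $j=0,\dots,J$. Reject it as soon as
$$Z_j<z_d-(2j+1)\eta .$$
Accept the first arm that completes step $J$ without rejection.

> **Algorithm 1: Median Sieve**
>
> Draw an arm and call it the champion. Always recommend the current champion. For $h=16,17,\dots$:
>
> 1. **Trunk.** For $l=0,\dots,h-1$, run a segment of size $\lceil2^h/h\rceil$ and LEARN the trunk's level-$l$ threshold with accuracy $1/(16h)$.
> 2. **Branches.** For $r=D,\dots,1$, run a segment of size $r^52^{h-r}$. On these same arms, for every $d\in\{r,\dots,h\}$, LEARN the level-$(d-r)$ threshold of $F_d$ with accuracy $1/(16r^2)$. Each arm goes through the trunk once, and all sieves share those outcomes. Branch tests use separate fresh pulls.
> 3. **Verification,** cut off after $10B$ units. Give the champion a new score of weight $B/h$, which becomes its *record*. For $d=1,\dots,h$, run VERIFY($d$). If the accepted arm's score $Z_J$ exceeds the record, that arm becomes the champion and $Z_J$ becomes the record.
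> 4. Pull the champion, ignoring the rewards, until the epoch has used $9000B$ units.

Phase 1 costs at most $4h^2\lceil2^h/h\rceil\le B$ units. Since $\sum_{r\ge1}r^52^{-r}=1082$, Phase 2 costs at most $4(h+hD)\cdot1082\cdot2^h\le8656B$ units. So every epoch fits its allotted length.

Only the champion and the arm under examination are stored. The thresholds, counters and quantile summaries take $O(h^2D^2)$ numbers, which is $O(\log^3T)$ at time $T$.

### 3.2 Justification of the Design

B3 stores arms so that later arrivals have opponents. A median of past scores is an equally useful opponent and occupies no slot. Three obstacles remain.

*The right confidence level is unknown.* A median of $k$ scores is badly wrong with probability $e^{-\Theta(k)}$. Collecting $k$ scores at depth $d$ takes about $k2^d$ fresh arms. Doing this separately for each depth would cost an extra factor $\log T$. The trunk is cheap, and it is reliable enough for any sieve that ends at least $D$ levels later. Only the last $D=O(\log\log T)$ thresholds need more care, and all branches learn them from the same arms.

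*Noise can favor worse arms.* At a level too coarse to separate two arms, the worse one may pass more often because of the shape of its noise. This advantage can compound over levels. Our scores pad the variance to a common value, so the total advantage stays bounded. This removes the need for brackets.

*Verification can stall.* Dividing Phase 3 equally among the $h$ sieves would lose another logarithm. Instead, we run them from the most reliable to the least reliable, on a common budget. A stall before the stage we need is no more likely, up to constants, than a stall at that stage.

## 4 Theoretical Analysis

### 4.1 Instance Complexity and Balanced Sieves

**Definition 4.1 (Complexity).** Let $v\in\mathbb R$ satisfy $p:=\nu(\mu\ge v)>0$, and let $\epsilon\in(0,1]$. Define
$$H(v,\epsilon)=\sup_{\Delta\ge\epsilon}\frac{\nu(\mu\ge v-\Delta)}{p\,\min\{\Delta,1\}^2}.$$

For each $\Delta$, this ratio is the number of competitors within $\Delta$ per good arm, multiplied by the cost of resolving a gap $\Delta$. We always have
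$$\max\{1/p,\ \epsilon^{-2}\}\le H(v,\epsilon)\le1/(p\epsilon^2).$$

**Definition 4.2 (Balanced sieve).** For a fixed sieve, let $P_l$ be the probability that a fresh arm passes tests $0,\dots,l-1$. Let $\pi_l$ be the law of an arm that does so, and put $q_l=P_{l+1}/P_l$. The sieve is *balanced* if $\sum_l|2q_l-1|\le1/4$.

In a balanced sieve $3/8\le q_l\le5/8$, and any product of distinct factors $2q_l$ lies in $[3/4,4/3]$. In particular, $2^{-l-1}\le P_l\le2^{-l+1}$.

### 4.2 Main Result

**Theorem 4.3.** *Median Sieve uses two slots and takes no input. For every reservoir, every $v$ and $\epsilon$ as in Definition 4.1, and every $T\ge16$,*
$$\mathbb P\big(\mu_{a_t}<v-\epsilon\text{ for some }t\ge T\big)\le C\exp\left(-c\min\left\{\frac{T}{H(v,\epsilon)\,\Lambda(T)},\ \frac{T\epsilon^2}{\log^2(e+T\epsilon^2)}\right\}\right).$$

**Corollary 4.4 ($\epsilon$-best arm).** *Consider $N$ arms with means in $[0,1]$. Let $m=|\{i:\Delta_i\le\epsilon/2\}|$ and*
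$$H_\epsilon=\max\Big\{\epsilon^{-2},\ \max_{i>m}\frac{i}{m\Delta_i^2}\Big\}\le\frac{4N}{m\epsilon^2}.$$
*Then, for all $\epsilon\in(0,1]$ and $T\ge16$,*
$$\mathbb P(\mu_1-\mu_{a_T}>\epsilon)\le C\exp\{-cT/(H_\epsilon\log^2T)\}.$$

The complexity $H_\epsilon$ is at most the one in the BSH bound of [20]. Compared with the bound of [10], the *product* $m\epsilon^2$ replaces the minimum of $m$ and $\epsilon^2$. The guarantee is therefore informative when $T\ll N$.

**Corollary 4.5 (Simple regret).** *Suppose the means lie in $[0,1]$, have essential supremum $\mu^*$, and satisfy $\nu(\mu\ge\mu^*-\Delta)=\Theta(\Delta^{1/\alpha})$ on $(0,1]$. Then*
$$\mathbb E[\mu^*-\mu_{a_T}]=O\big((\Lambda(T)/T)^{\min\{\alpha,1/2\}}\big).$$

This matches the minimax rate of [4] up to logarithmic factors, without knowledge of $\alpha$ or $T$.

**Remark 4.6 (Comparison).**

| Method | Arms stored | Inputs | Error exponent |
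|---|---|---|---|
| B3 [10] | $O(\log^2T)$ | none | $O(T^{0.79})$ on a two-level reservoir |
| BSH [20] | $T/\mathrm{polylog}$ | none | $T/(H_\epsilon\,\mathrm{polylog})$ |
| Elimination [5] | $T/\log T$ | $T$ | $p\Delta^2T/\log T$, assuming a gap |
| Gong–Sellke [7] | one at a time | $T,v,\epsilon$ | $\epsilon^2T/\log^2T$, asymptotically |
| **MS** | **2** | **none** | $\min\{T/(H\Lambda(T)),\ \varphi(T\epsilon^2)\}$ |

**Remark 4.7 (Sampling without replacement).** The first $T$ rounds use at most $T+1$ draws. For $T\le N/2$, these are distinct with probability at least $e^{-2T^2/N}$. Conditioning on this event shows that the bound at time $T$ also holds without replacement, with an extra factor $e^{2T^2/N}$. This factor is absorbed when $N\ge CTH\log^2T$.

### 4.3 Screening: Good Arms Are Not Lost

The first lemma says that, up to a small error, the chance of passing a test depends monotonically on the mean alone.

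**Lemma 4.8.** *There is an absolute constant $n_0$ such that a score $Y$ of weight $w$, computed on an arm of mean $\mu$, has the following properties.*

1. *$Y$ has a positive density on $\mathbb R$, and $\mathbb P(\pm(Y-\mu)>x)\le e^{-wx^2}$ for $x>0$.*
2. *For each $\theta$ there is a nondecreasing function $\Gamma$, the same for all arms, with $|\mathbb P(Y>\theta)-\Gamma(\mu)|\le1/(400\sqrt w)$.*

The next three propositions concern a fixed epoch $h$.

**Proposition 4.9.** *Let $1\le d\le h$ and $k=2^{h-d}$. With probability at least $1-Ce^{-ck}$, all of $F_1,\dots,F_d$ are balanced.*

**Proposition 4.10.** *Suppose $F_d$ is balanced. Then $\pi_d(\mu\ge z_d)\ge1-3/(16h)$. If also $2^d\ge10^4\lambda H(v,\epsilon)$, then $z_d\ge v-\epsilon/2$.*

### 4.4 Verification: A Good Arm Is Found in Time

Let $W_d$ be the number of units that VERIFY($d$) would use without the cutoff, excluding the scores $Z_0,\dots,Z_J$ of the accepted arm.

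**Proposition 4.11.** *Condition on Phases 1 and 2, and let $k=2^{h-d}$. If $F_d$ is balanced, then*
$$\mathbb E\exp\{kW_d/(160B)\}\le3 .$$
*If $F_1,\dots,F_d$ are all balanced, then VERIFY($d$) finishes before the cutoff with probability at least $1-9e^{-k/160}$.*

### 4.5 Lower Bounds

The second term in Theorem 4.3 is optimal up to an absolute constant. Theorem 1.4 of [7] implies the following. For each $\epsilon\in(0,1/4]$ there is a Bernoulli reservoir with $\nu(\mu\ge1/2)\ge1/2$ on which every sequence of $T$-pull algorithms, with unlimited memory, satisfies
$$\liminf_{T\to\infty}\ \frac{\log^2T}{T}\,\log\frac1{\mathbb P(\mu_{a_T}<1/2-\epsilon)}\le3\epsilon^2 .$$
On every fixed reservoir, Theorem 4.3 bounds the corresponding limit for MS from below by $c\epsilon^2$.

The following proposition addresses the first term, the number of slots, and B3. Part 1 adapts the argument of [3].

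**Proposition 4.12.** *Let rewards be Gaussian with unit variance.*

1. *Let $\epsilon\le1/5$ and $H\ge\epsilon^{-2}$. For every algorithm with unlimited memory and every $T$, there are a reservoir and a level $v$ with $H(v,\epsilon)\le H$ such that*
$$\mathbb P(\mu_{a_T}<v-\epsilon)\ge\tfrac14\exp\{-2T/(H\log(1/\epsilon))\}.$$
2. *No anytime algorithm with one slot has $\sum_T\mathbb P(\mu_{a_T}<v-\epsilon)<\infty$ for all reservoirs and all $v,\epsilon$ as in Definition 4.1.*
3. *If the means are $0$ and $1$ with equal probability, B3 returns an arm of mean $0$ with probability at least $\exp\{-O(T^{0.79})\}$.*

Thus two slots are necessary. When $\epsilon$ is polynomially small in $T$, no amount of memory improves the first term of Theorem 4.3 by more than a factor of order $(\log\log T)^2$.

## 5 Conclusion

Anytime identification of a good arm needs exactly two slots. Additional slots improve the worst-case asymptotic exponent by at most a constant factor.

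Some questions remain. We do not know how much of the factor $(\log\log T)^2$ is necessary. Unlike B3, MS uses the sub-Gaussian scale of the noise. Sampling without replacement is covered only as far as Remark 4.7 goes. Finally, our constants are large, and we make no claim about empirical performance.

## Appendix A. Known Results

Besides Chernoff bounds, we use the following.

- **DKW inequality [17].** The empirical distribution function $\hat F$ of $n$ independent samples from $F$ satisfies $\mathbb P(\sup|\hat F-F|>x)\le2e^{-2nx^2}$.
- **Lindeberg replacement.** Let $\xi_j$ be i.i.d. and centered, with variance $\tau$, and let $G$ be standard normal. For $f$ with bounded third derivative,
$$\Big|\mathbb Ef\Big(n^{-1/2}\sum_{j\le n}\xi_j\Big)-\mathbb Ef(\sqrt\tau\,G)\Big|\le C\|f'''\|_\infty\,\mathbb E|\xi_1|^3/\sqrt n .$$
- **Quantile summaries [8].** A deterministic one-pass summary of $n$ numbers, of size $O(\delta^{-1}\log(2+n))$, returns an item whose rank is within $\delta n$ of any requested rank.
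- **Change of measure [15, Theorem 14.2 and Lemma 15.1].** We have $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$. For two bandit instances, $\mathrm{KL}(P,Q)$ is the sum over arms of the expected number of pulls under $P$ times the divergence per pull.

## Appendix B. Proofs

### B.1 Proofs for Section 4.3

**Proof of Lemma 4.8.** Given $V$, the variable $Y-\mu$ is sub-Gaussian with variance proxy at most $3/n$. Its tails are therefore at most $e^{-nx^2/6}$, which gives the bound in part 1 when $n_0\ge6$. The Gaussian summand gives the positive density.

For part 2, let $\tau\le1$ be the variance of the arm. The third and fourth absolute central moments are bounded by absolute constants. In particular, $\mathbb E|V-\tau|\le C/\sqrt n$.

Condition on $V$. With $\Phi$ the standard normal distribution function, put
$$y=\sqrt n(\mu-\theta),\qquad f(x)=\Phi\big((x+y)/\sqrt{2-V}\big).$$
Then $\|f'''\|_\infty\le1$ and $\mathbb P(Y>\theta\mid V)=\mathbb Ef(\sqrt n(\bar X-\mu))$. By Lindeberg replacement, this is within $C/\sqrt n$ of $\Phi(y/\sqrt{2-V+\tau})$.

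The map $u\mapsto\Phi(y/\sqrt u)$ is 1-Lipschitz on $[1,3]$ for every $y$. Averaging over $V$ gives
$$\big|\mathbb P(Y>\theta)-\Phi\big((\mu-\theta)\sqrt{n/2}\big)\big|\le C/\sqrt n .$$
Choose $n_0\ge(400C)^2$. ∎

**Proof of Proposition 4.9.** Consider one sieve $F_d$, and let $\delta_l$ be the accuracy used for its level $l$. Then
$$\sum_l\delta_l\le\frac1{16}+\sum_{r\ge1}\frac1{16r^2}<\frac14 .$$It is therefore enough to show $|2q_l-1|\le\delta_l$ at every level.

Condition on the history before the segment in which level $l$ is learned, and suppose the inequality holds at all earlier levels. Let that segment have size $S$, and put $M=S2^{-l}$. We claim that
$$\mathbb P(|2q_l-1|>\delta_l)\le Ce^{-cM\delta_l^2}.\tag{1}$$
We may assume $M\delta_l^2\ge32$, since otherwise (1) holds for a large enough $C$.

Couple the segment with a version that has no caps. In that version, the number $K_j$ of arms reaching level $j\le l$ of $F_d$ is binomial, with mean between $2^{l-j}M/2$ and $2\cdot2^{l-j}M$. Apply Chernoff bounds and sum over $j$. With probability at least $1-Ce^{-cM}$,
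$$K_j\le4S2^{-j}\ \text{ for all }j\le l,\qquad K_l\ge M/4 .$$
On this event the caps do not affect $F_d$. Caps on other tests never affect it.

In the uncapped version, given which arms reach level $l$, their level-$l$ scores are i.i.d. Their distribution function $F$ is continuous, and $q_l=1-F(\theta_l)$. When $K_l\ge M/4$, the DKW inequality gives $\sup|\hat F-F|\le\delta_l/4$ except with probability $2e^{-M\delta_l^2/32}$. The rank condition in LEARN gives
$$|\hat F(\theta_l)-1/2|\le\delta_l/8+1/K_l\le\delta_l/4 .$$
Together these prove (1).

At a branch level $l=d-r$ we have $M=r^5k$, so $M\delta_l^2=rk/256$. At a trunk level $l=d-D-r$ with $r\ge1$, the inequality $2^D\ge h^3$ gives
$$M\delta_l^2\ge\frac{k2^{D+r}}{256h^3}\ge\frac{rk}{256}.$$
Summing (1) over the first level that fails shows that $F_d$ is unbalanced with probability at most $Ce^{-ck}$. For $F_{d-i}$ the same bound holds with $2^ik$ in place of $k$. Summing over $i\ge0$ completes the proof. ∎

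**Proof of Proposition 4.10.** Write $H=H(v,\epsilon)$ and $\gamma=e^{-\lambda}=1/(16h)\le1/256$. A level-$l$ score deviates from the mean by more than $\sigma_l$ in a given direction with probability at most $\gamma$.

*Step 1: thresholds fall slowly.* An arm with $\mu<\theta_l-\sigma_l$ passes test $l$ with probability at most $\gamma$. Therefore
$$\pi_{l+1}(\mu<\theta_l-\sigma_l)\le\gamma/q_l\le3\gamma .\tag{2}$$
Taking $l=d-1$ proves the first assertion.

For $l\le d-2$, inequality (2) also implies
$$\theta_{l+1}\ge\theta_l-\sigma_l-\sigma_{l+1}.\tag{3}$$
Otherwise we would have $q_{l+1}\ge(1-3\gamma)(1-\gamma)>5/8$.

*Step 2: worse arms cannot crowd out good ones.* Call an arm good if $\mu\ge v$. Let $f_l=\pi_l(\mu\ge v)$, and let $g_l$ be the probability of passing test $l$ under $\pi_l$ conditioned on being good. Then $f_0=p$ and $f_{l+1}=f_lg_l/q_l$.

Put $e_l=2^{-l/2}/400$. By Lemma 4.8, $g_l\ge\Gamma(v)-e_l$, while every arm that is not good passes with probability at most $\Gamma(v)+e_l\le g_l+2e_l$. Hence $q_l\le g_l+2e_l$, and so $g_l\ge1/3$. It follows that
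$$f_{l+1}\ge f_l/2.\tag{4}$$

Since $\sum_le_l<1/100$, an arm that is not good passes the first $l$ tests with probability at most
$$\prod_{j<l}g_j(1+6e_j)\le2\prod_{j<l}g_j=2f_lP_l/p .$$
Consequently, for every $\Delta\ge\epsilon$,
$$\pi_l(\mu\ge v-\Delta)\le\frac{2f_l}{p}\,\nu(\mu\ge v-\Delta)\le2f_lH\Delta^2.\tag{5}$$

*Step 3: some precise test has a high threshold.* Call level $l$ *high* if $\theta_l>v-\sigma_l$. If a high level has $\sigma_l\le\epsilon/14$, then (3) gives
$$z_d\ge v-2\sum_{j\ge l}\sigma_j\ge v-7\sigma_l\ge v-\epsilon/2,$$
as required.

Suppose there is no such level. Let $l$ be the last high level, so that $14\sigma_l>\epsilon$. Passing test $l$ requires a score above $v-\sigma_l$. Therefore
$$\pi_l(\mu\ge v-2\sigma_l)\ge q_l-\gamma\ge1/3 .$$
Apply (5) with $\Delta=14\sigma_l$, and then (4). This yields
$$f_{l+1}\ge\frac{2^{l+1}}{4704\,H\lambda}.$$
If no level is high, the same inequality holds with $l=-1$, because $f_0=p\ge1/H$.

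No level $j>l$ is high, so $g_j\ge1-\gamma$ at all those levels. Using $(1-\gamma)^h\ge15/16$ and balance,
$$1\ge f_d\ge f_{l+1}\,2^{d-l-1}\cdot\frac{15}{16}\cdot\frac34>\frac{2^d}{10^4H\lambda}\ge1 .$$
This is a contradiction. ∎

### B.2 Proof of Proposition 4.11

The fresh arms examined by VERIFY($d$) form i.i.d. trials. For one trial, let $U$ be the cost of the sieve tests. Let $R$ be the cost of the scores $Z_j$ if the arm is rejected at one of these steps, and put $R=0$ otherwise. Then $W_d$ is the sum of $U+R$ up to and including the first acceptance.

*Acceptance probability.* The score $Z_j$ deviates from the mean by more than $\eta$ in a given direction with probability at most $e^{-4\cdot2^j}$. An arm with $\mu\ge z_d$ that has passed the sieve is thus rejected with probability less than $0.02$. By Proposition 4.10 and $P_d\ge2^{-d-1}$, a trial ends in acceptance with probability
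$$\rho\ge2^{-d}/4 .$$

*Cost of a rejection.* Rejection at step $j\ge1$ requires both
$$Z_{j-1}\ge z_d-(2j-1)\eta\qquad\text{and}\qquad Z_j<z_d-(2j+1)\eta .$$
If $\mu\ge z_d-2j\eta$, the second event is a deviation by more than $\eta$. Otherwise the first is. So for *every* arm, rejection at step $j$ has probability at most $e^{-2^{j+1}}$. Its cost is less than $2^{j+1}w$.

Let $b=1/160$ and $t=b/w$. By convexity, $e^{b2^{j+1}}-1\le2b(e^{2^j}-1)$. Hence
$$\mathbb E[e^{tR}-1]\le P_d\cdot2b\Big(e-1+\sum_{j\ge1}e^{-2^j}\Big)\le8b2^{-d}.$$

For the sieve cost, $U<2^d\le w$ and $\mathbb EU=\sum_{l<d}P_l2^l\le2h\le2w2^{-d}$. Therefore
$$\psi:=\mathbb E[e^{t(U+R)}-1]\le2t\,\mathbb EU+2\,\mathbb E[e^{tR}-1]\le20b2^{-d}\le\rho/2 .$$
Summing over the number of unsuccessful trials gives
$$\mathbb Ee^{tW_d}=\frac{\mathbb E[e^{t(U+R)};\text{ accepted}]}{1-\mathbb E[e^{t(U+R)};\text{ not accepted}]}\le\frac{\rho+\psi}{\rho-\psi}\le3 .$$
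Since $t=k/(160B)$, this is the first assertion.

*All stages together.* The variables $W_1,\dots,W_d$ are conditionally independent. Apply the first assertion to $F_{d-i}$. Jensen's inequality gives $\mathbb Ee^{tW_{d-i}}\le3^{2^{-i}}$. Thus
$$\mathbb P(W_1+\dots+W_d>B)\le9e^{-k/160}.$$

In a stage with parameter $k'$, the scores of the accepted arm cost at most $2^{J+1}w\le2B/k'+4B/h$. Over all $h$ stages, these costs total at most $8B$. Rescoring the champion costs at most $B$. So if $W_1+\dots+W_d\le B$, stage $d$ finishes within $10B$ units. ∎

### B.3 Proofs for Section 4.2

**Proof of Theorem 4.3.** Write $H=H(v,\epsilon)$. For epoch $h$, let
$$\Psi_h=\min\{2^h/(H\lambda),\ \varphi(B\epsilon^2)\}.$$
We first show that
$$\mathbb P(\mu_{a_t}<v-\epsilon\text{ at some time in epoch }h+1)\le Ce^{-c\Psi_h}.\tag{6}$$
We may assume $\Psi_h\ge10^4$. Let $k$ be the largest power of two with $k\le10^{-4}\Psi_h$, and put $d=h-\log_2k$. Then $1\le d\le h$ and $2^d\ge10^4H\lambda$.

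Since $k\le B\epsilon^2$, the parameters of VERIFY($d$) satisfy $2J+1\le2\log_2k+1\le4\log(e+B\epsilon^2)$. Therefore
$$(2J+1)\eta\le8\log(e+B\epsilon^2)\sqrt{k/B}\le\epsilon/4 .$$

By Propositions 4.9–4.11, with probability at least $1-Ce^{-ck}$, VERIFY($d$) finishes and $z_d\ge v-\epsilon/2$. The accepted arm then has $Z_J\ge v-3\epsilon/4$. After the initial rescoring, the record can only increase during the epoch. So it ends epoch $h$ at or above $v-3\epsilon/4$.

Call a score *final* if it is a rescoring of the champion or a score $Z_J$ in some call to VERIFY. In epochs $h$ and $h+1$, each final score has weight at least
$$B/h=Dk2^d\ge10^4k\lambda/\epsilon^2 ,$$
where we used $H\ge\epsilon^{-2}$. The cutoffs allow at most $24h$ final scores to be started in these two epochs. Each uses fresh pulls. By Lemma 4.8, the probability that any of them errs by more than $\epsilon/16$ is at most
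$$48h\exp(-10^4k\lambda/256)\le e^{-k}.$$

Suppose none errs by that much. The champion at the end of epoch $h$ then has mean at least $v-13\epsilon/16$. Its new record in epoch $h+1$ is at least $v-14\epsilon/16$. Any arm that replaces it in that epoch has mean at least $v-15\epsilon/16$. Since $k\ge\Psi_h/(2\cdot10^4)$, this proves (6).

The quantity $B$ grows by a factor between 2 and 3 per epoch. Also $\varphi(2^ix)\ge2^i\varphi(x)/(1+i)^2$, and $\lambda$ grows by a factor at most $1+i$ over $i$ epochs. Hence
$$\Psi_{h+i}\ge\frac{2^i}{(1+i)^2}\Psi_h\ge\frac{1+i}8\Psi_h .$$
Summing (6) over epoch $h+1$ and all later epochs gives a bound $Ce^{-c\Psi_h}$. Here the case $\Psi_h<1$ is trivial.

If $T$ lies in epoch $h+1$, then $B=\Theta(T)$, $h=\Theta(\log T)$ and $D,\lambda=\Theta(\log\log T)$. Thus $2^h/\lambda=B/(hD\lambda)=\Theta(T/\Lambda(T))$, which gives the stated exponent. Times in the first epoch are bounded by an absolute constant and are covered by enlarging $C$. ∎

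**Proof of Corollary 4.4.** Take $v=\mu_1-\epsilon/2$ and tolerance $\epsilon/2$. For $\Delta\ge\epsilon/2$, let $j$ count the arms with gap at most $\Delta+\epsilon/2$.

If $j=m$, the ratio in Definition 4.1 is at most $4/\epsilon^2$. If $j>m$, then $\Delta_j\le2\min\{\Delta,1\}$, and the ratio is at most $4j/(m\Delta_j^2)$. So $H(v,\epsilon/2)\le4H_\epsilon$.

Both $\Lambda(T)$ and $\log^2(e+T\epsilon^2)$ are $O(\log^2T)$, and $\epsilon^2\ge1/H_\epsilon$. Apply Theorem 4.3. ∎

**Proof of Corollary 4.5.** The tail assumption gives $H(\mu^*-\epsilon/2,\epsilon/2)=O(\epsilon^{-\beta})$, where $\beta=\max\{2,1/\alpha\}$. By Theorem 4.3, the simple regret is at most
$$C\int_0^1\Big(e^{-c'T\epsilon^\beta/\Lambda(T)}+e^{-c\varphi(T\epsilon^2)}\Big)\,d\epsilon=O\big((\Lambda(T)/T)^{1/\beta}+T^{-1/2}\big),$$
where $c'$ depends on the constants in the tail assumption. ∎

### B.4 Proof of Proposition 4.12

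**Part 1.** Take the uniform reservoir on $K=\lfloor H\rfloor$ arms. Arm 1 has mean 0, and arm $i\ge2$ has mean $-\Delta_i$, where
$$\Delta_i=\max\{2\epsilon,\sqrt{i/H}\}.$$
For $\Delta\ge\epsilon$, at most $H\min\{\Delta,1\}^2$ arms lie within $\Delta$ of the best. So $H(0,\epsilon)\le H$.

Alternative $i$ changes the mean of arm $i$ to $+\Delta_i$ and uses $v=\Delta_i$. This does not increase the number of arms within any given distance of the best, so its complexity is also at most $H$. In each of these instances, only the best arm has mean at least $v-\epsilon$.

Give the algorithm direct access to the $K$ arms, which can only help it. We have
$$\sum_{i\ge2}\Delta_i^{-2}\ge\sum_{i=\lceil4H\epsilon^2\rceil}^{K}\frac Hi\ge H\log\frac1{5\epsilon^2}\ge H\log\frac1\epsilon .$$
Hence some arm $i\ge2$ has expected pull count at most $T/(\Delta_i^2H\log(1/\epsilon))$ in the original instance. The divergence from that instance to alternative $i$ is at most $2T/(H\log(1/\epsilon))$. Apply the change-of-measure inequality to the event $\{a_T\ne1\}$.

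**Part 2.** Let $\nu$ give means 0 and 1 equal probability, and take $v=1$ and $\epsilon=1/2$. With one slot, an arm discarded before being pulled can be ignored. In any round that introduces a new arm, that arm must be recommended, and it has mean 0 with probability $1/2$.

Summable errors therefore imply that the expected number of arms ever drawn is finite. For some $M$, the algorithm draws at most $M$ arms with probability at least $1/2$.

Now mix $\nu$ equally with a point mass at mean 2. With probability at least $2^{-M-1}$, the first $M$ available arms all come from $\nu$ and no further arm is ever drawn. For $v=2$, the error probability then stays at least $2^{-M-1}$ at all times.

**Part 3.** Each box comparison of B3 lifts one arm and discards another from the same level. So at most $T2^{-l}$ arms reach level $l$, and all occupied levels satisfy $l\le\log_2T$. Level $l$ uses $O(r_0^l)$ pulls per arm, with $r_0\approx1.728$. Hence no arm receives more than $n=CT^{0.79}$ pulls.

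By the Gaussian maximal inequality, with probability at least $1-Te^{-n/2}\ge1/2$, the total observed reward of every arm is at most $2n$.

Suppose an arm has total reward $S$ after $j$ pulls. Given the whole history, its mean is 0 with probability $1/(1+e^{S-j/2})$. On the event above, this is at least $e^{-2n}/2$ for every arm, including the recommended one. The error probability is therefore at least $e^{-2n}/4$. ∎
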